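# The Price of One-Sided Couplings for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-sided coupling for flow matching builds each source sample from the data batch, with no matching to pre-sampled noise. This shortens the training paths but moves the source law away from the Gaussian prior. We determine the best possible trade-off over all batch couplings. For data in $\mathbb R^d$ satisfying a Poincaré inequality, and a transport gain of $ad$, the least worst-case mismatch between source and prior is a staircase in the batch size. It has order $a^{4j}d$ between the thresholds $B_{j-1}$ and $B_j$, where $B_j=\max\{(a^2d)^j,(a^2d)^{2j}/d\}$. Our bounds match up to constants in the mismatch and up to polylogarithmic factors in the thresholds. The upper bound is attained by an explicit construction, **Innovation Coupling**. For every $g\in(1/2,1)$ it reaches gain $d^g$ with vanishing KL mismatch from a polynomial batch. Minibatch optimal transport, and every other coupling with an exactly Gaussian source, needs a batch of size $\exp(d^{2g-1}/2)$. The advantage stops short of straight flows: with a polynomial batch and a nearly Gaussian source, no coupling lets a polynomial-size network beat the independent coupling's one-step loss in the worst case, to leading order.

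## 1 Introduction

Flow matching (FM) learns a velocity field from pairs of source and data samples (Lipman et al. 2023). The usual way to obtain well-aligned pairs is to draw a batch of noise and solve an assignment problem against the data batch (Pooladian et al. 2023; Tong et al. 2024).

Kim, Cho, and Kim (2026) asked whether the matching can be dispensed with. Their QC-FM is *one-sided*: it constructs the sources from the ranks of projected data. They identify the two quantities that govern such a scheme. The *gain* is the reduction in transport cost. The *mismatch* is the distance between the training source and the Gaussian from which generation starts. For their construction they compute the gain, bound the per-frame mismatch from below, and balance the two by a calibrated heuristic. They leave open a principled account that includes finite batches, frame resampling, and hybrid completion.

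In this paper we optimize over the coupling itself. Given $B$ samples from an unknown distribution, what is the least mismatch at which *any* procedure can deliver a prescribed gain? This is not an estimation problem. The FM objective sees only the pair law averaged over batches, so errors made in different batches can cancel.

Our contributions are the following.

- We find the optimal trade-off among gain, mismatch, and batch size, with matching upper and lower bounds (Theorem 1).
- We give an explicit coupling that attains it. Its main component turns very noisy unbiased estimates of a vector $v$ into an almost exact sample from $N(v,I)$.
- We prove an exponential separation between one-sided couplings and matching, and compute the exact batch-size exponent for every gain $d^g$ (Proposition 2 and Corollary 3).
- We show that a gain of order $d$ with small mismatch requires batches of size $d^{\Omega(\log d)}$, and that polynomial batches cannot make the flow straight (Theorem 4).

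## 2 Related Work

**Couplings by minibatch assignment.** Fatras et al. (2020) study the averaged minibatch optimal transport (OT) plan. Boïté, Delon, and Nadjahi (2026) and Jeon (2026) obtain its convergence rates for finitely supported targets. These results concern one algorithm and a fixed target. Ours range over all algorithms as the dimension grows.

**Constructed sources.** QC-FM is the closest work. Data-dependent sources also appear in Albergo et al. (2024), and Berthelot et al. (2026) obtain them from a trained normalizing flow. Balakrishnan (2026) studies the limits of estimating a valid transport map, which a batch coupling need not do. Sample amplification (Axelrod et al. 2020) is an earlier example of a task made easier than learning by averaging over the sample.

**Sampling from unbiased estimates.** Using a Poisson number of unbiased estimates is a classical device in exact simulation. Chen, Chewi, Daskalakis, and Rakhlin (2026) use it for high-accuracy sampling with stochastic gradients, at a cost that scales with the squared norm of the noise. Subtracting an estimated covariance from injected noise is familiar from stochastic gradient Langevin dynamics (Vollmer, Zygalakis, and Teh 2016). Lemma A.2 combines the two ideas. Its cost scales with the norm of the estimates and the operator norm of their second moment, which saves a factor of up to $d$.

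**Tools.** The innovation process comes from filtering theory (Fujisaki, Kallianpur, and Kunita 1972). Lemma A.1 builds on cumulant expansions (Barbour 1986) and on the iteration of the Poincaré inequality used in higher-order concentration. Its first case is a maximal-correlation bound of the kind proved by Klartag and Ordentlich (2025). Balanov, Bendory, and Edidin (2026) use Appell polynomials at low signal-to-noise ratio. Our lower bounds apply the integration by parts behind the score attack in privacy (Cai, Wang, and Zhang 2023) to a $p$-spin potential. Proposition 2 rests on the completeness of order statistics (Halmos 1946), which Lee (2027) applies to exact couplings on countable alphabets.

## 3 Method

### 3.1 Preliminaries: Batch Rules

Let $d\ge3$ and $\gamma=N(0,I_d)$. Given a source $e$ and a data point $X\sim p$, FM regresses $X-e$ on $(1-t)e+tX$.

A **batch rule** of size $B$ is a Markov kernel from $(\mathbb R^d)^B$ to $\mathbb R^d$ that does not depend on $p$. It receives independent samples $X_1,\dots,X_B$ from $p$ and returns the source $e$ for $X=X_1$. Running it on each cyclic shift pairs the whole batch. Conversely, a method that pairs whole batches gives a rule: shuffle the batch and read off the source of $X_1$. Thus minibatch OT, QC-FM with resampled frames, and its Mixture and Adjacency hybrids are all batch rules.

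Write $\pi=\mathrm{Law}(e,X)$, $\alpha=\mathrm{Law}(e)$, and $c(\pi)=\mathbb E|X-e|^2$. The **gain** is
$$
\mathcal G=\tfrac12\big[c(\alpha\otimes p)-c(\pi)\big]=\mathbb E\langle X-\mathbb EX,\,e\rangle .
$$
We bound the **mismatch** above in $\mathrm{KL}(\alpha\|\gamma)$ and below in $W_2^2(\alpha,\gamma)$. By Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, each bound then holds for both. If a flow map $\Psi$ sends $\alpha$ to $p$, then $\mathrm{TV}(\Psi_\#\gamma,p)\le\sqrt{\mathrm{KL}(\alpha\|\gamma)/2}$. Vanishing KL mismatch therefore gives correct generation, whatever the Lipschitz constant of $\Psi$.

We use two data classes.

- $\mathcal P_d$ consists of the densities $p$ with $\operatorname{tr}\operatorname{Cov}(p)\ge d/3$ that satisfy the Poincaré inequality $\operatorname{Var}_pf\le\mathbb E_p|\nabla f|^2$. Log-concavity is not required.
- $\mathcal Q_d$ consists of the even densities with $I\preceq-\nabla^2\log p\preceq3I$.

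The Brascamp–Lieb and Cramér–Rao inequalities give $\mathcal Q_d\subset\mathcal P_d$. On $\mathcal P_d$, population OT from $\gamma$ has gain at most $d$. A gain of $ad$ is therefore at least a fraction $a$ of the OT gain.

### 3.2 Innovation Coupling

**Overview.** Observe the data through a Brownian channel, and continuously subtract the best prediction of the drift. What remains is exactly Gaussian and still correlated with the data. The prediction depends on the unknown $p$, so we replace it by a polynomial for which the batch supplies unbiased estimates. Subtracting the average of these estimates would add their error to the source. We instead hide that error inside a Gaussian vector.

**Construction.** Fix an order $j\ge1$ and a target gain $ad$, and put $s=10a$. The parameters $\lambda$ and $\theta$ are set in Appendix A.3.

1. Let $W=(X_1-X_2)/\sqrt2$ and $Y_t=stW+\Gamma_t$ for $t\in[0,1]$, where $\Gamma$ is an independent Brownian motion. If $j=1$, return $e=Y_1$.

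2. Let $\hat m_s$ be the polynomial denoiser of Lemma A.1 with $K=2j-1$, and define
$$
v=s\int_0^1\hat m_{s\sqrt t}\big(Y_t/\sqrt t\big)\,dt. \tag{1}
$$
Draw $n\sim\mathrm{Poisson}(\lambda)$. Form unbiased estimates $V_1,\dots,V_n$ of $v$, each from a uniform time $t$ and $O_j(1)$ fresh batch points.

3. Draw $G\sim\gamma$ and independent scalars $\xi_i$ with density $(1+\theta z\mathbf 1_{|\theta z|\le1})\varphi(z)$, where $\varphi$ is the standard normal density. Set
$$
D_n=\sum_{i\le n}\frac{V_iV_i^\top}{(\theta\lambda)^2},\qquad
N=\sum_{i\le n}\frac{\xi_iV_i}{\theta\lambda}+(I-D_n)^{1/2}G. \tag{2}
$$
If $\|D_n\|_{\rm op}>1/2$ or $n>2\lambda$, set $N=0$ instead.

4. Return $e=(Y_1-N)/2+G''/\sqrt2$, with a fresh $G''\sim\gamma$.

For $j=2$, the polynomial is $\hat m_s(y)=s\operatorname{Cov}(p)\,y$. The path $Y$ is needed at only $n+1$ times, and one source costs $O_j(Bd^2+d^3)$ operations. Nothing is trained or stored across batches.

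## 4 Theoretical Analysis

All proofs are in Appendix A. For $j\ge0$, define
$$
B_j=\max\Big\{(a^2d)^j,\ \frac{(a^2d)^{2j}}d\Big\}.
$$

**Theorem 1 (The optimal trade-off).** *For every integer $j\ge1$ there are constants $c_j,C_j>0$ such that the following hold for all $d\ge3$ and $a\in[d^{-1/2},1]$.*

*(a) Suppose that $B\ge C_j(\log d)^{C_j}B_{j-1}$, or that $j=1$ and $B\ge2$. Then an Innovation Coupling of size at most $B$ satisfies*
$$
\mathcal G\ge ad\quad\text{and}\quad \mathrm{KL}(\alpha\|\gamma)\le C_j\,a^{4j}d\qquad\text{for every }p\in\mathcal P_d .
$$

*(b) Suppose that $B\le c_jB_j$. Then every rule of size $B$ with $\mathcal G\ge ad$ throughout $\mathcal Q_d$ satisfies*
$$
W_2^2(\alpha,\gamma)\ge c_j\,a^{4j}d\qquad\text{for some }p\in\mathcal Q_d .
$$

Between consecutive thresholds, a larger batch improves the mismatch by at most a constant factor. For constant $a$, the thresholds have orders $d,d^3,d^5,\dots$. Below the first one, no rule improves by more than a constant factor on adding a multiple of $X_1-X_2$ to Gaussian noise.

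Some mismatch is necessary in order to outperform matching.

**Proposition 2 (An exact prior limits the gain).** *Suppose that a rule selects $e$ among $B$ standard Gaussian draws that are independent of the data, or that it has $\alpha=\gamma$ throughout $\mathcal P_d$. Then $\mathcal G\le\sqrt{2d\log B}$ for every $p\in\mathcal P_d$.*

**Corollary 3 (Exponential separation).** *Fix $g\in(1/2,1)$, and require gain $d^g$ throughout $\mathcal P_d$ as $d\to\infty$. The rules of Proposition 2 need $B\ge\exp(d^{2g-1}/2)$. The batch size that is necessary and sufficient for vanishing mismatch is as follows, up to polylogarithmic factors.*

| Gain exponent $g$ | Batch size |
|---|---|
| $1/2<g<3/4$ | $2$ |
| $3/4\le g<7/8$ | $d^{\,2g-1}$ |
| $7/8\le g<11/12$ | $d^{\,8g-5}$ |
| $1-\frac1{4j}\le g<1-\frac1{4j+4}$, $\ j\ge2$ | $d^{\,2j(2g-1)-1}$ |

For example, a one-sided batch of about $d^{0.6}$ points delivers gain $d^{0.8}$. Minibatch OT needs at least $\exp(d^{0.6}/2)$ points for the same gain. The exponents in the table diverge as $g\to1$, and the next theorem describes that endpoint.

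**Theorem 4 (Polynomial batches cannot make the flow straight).**

*(a) Fix $a\in(0,1]$. For large $d$, a rule with $\mathcal G\ge ad$ and $W_2(\alpha,\gamma)\le d^{1/4}$ throughout $\mathcal Q_d$ has $B\ge d^{\,c_a\log d}$, where $c_a>0$.*

*(b) Fix $b>0$. Let a rule have $B\le d^b$ and $\mathrm{TV}(\alpha,\gamma)\le\varepsilon$ throughout $\mathcal Q_d$. Let $\mathcal H$ be any set of at most $\exp(d^b)$ measurable vector fields. Then for some $p\in\mathcal Q_d$,*
$$
\min_{f\in\mathcal H}\mathbb E\,|f(e)-(X-e)|^2\ge\big(1-\varepsilon-o(1)\big)\operatorname{tr}\operatorname{Cov}(p),
$$
*where the $o(1)$ term depends only on $b$ and $d$.*

The left side in (b) is the FM loss at $t=0$, which is the squared error of one Euler step against the paired data point. The set $\mathcal H$ can contain all networks described by polynomially many bits. Under the independent coupling, the irreducible variance at $t=0$ is exactly $\operatorname{tr}\operatorname{Cov}(p)$.

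The obstruction lies in the coupling and not in the network. Under population OT, the fixed predictor $e/\sqrt2$ has error
$$
W_2^2\big(p,N(0,I/2)\big)\le\tfrac14\mathbb E|\nabla\log p(X)+2X|^2\le\tfrac14\operatorname{tr}\operatorname{Cov}(p)
$$
for every $p\in\mathcal Q_d$, by the Talagrand and logarithmic Sobolev inequalities.

## 5 Discussion

The lower bounds also cover learned statistics, such as the global quantile estimates proposed by Kim, Cho, and Kim. A method fitted on $n$ additional samples is a rule of size $B+n$. Its gain is the average over the fit. By convexity, its expected mismatch is at least that of its averaged source. Theorems 1(b) and 4(a) therefore apply with $B+n$ in place of $B$.

The results have three limitations. First, they are worst-case statements about well-conditioned distributions, and data with more structure may admit better couplings. Second, the upper bound controls transport cost and source mismatch. We make no claim about the time-integrated irreducible variance or the sample quality of trained networks, and we have run no experiments. Third, the constants depend on $j$, so we do not prove an upper bound that matches Theorem 4(a).

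## 6 Conclusion

We determined how much prior mismatch a batch coupling must incur for a given transport gain. With an exactly Gaussian source, gains that exceed $\sqrt d$ by a power of $d$ require exponentially large batches. With a vanishing mismatch, every gain $d^g$ with $g<1$ is attained by an explicit one-sided construction from a polynomial batch of nearly optimal size. Straight flows remain out of reach of polynomial batches in the worst case.

## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_\ell$ for an $L^\ell$ norm. Besides textbook facts on entropy and Gaussian concentration, we use the following results.

- **(F1)** Under a Poincaré inequality with constant 1, every 1-Lipschitz $f$ satisfies $\|f-\mathbb Ef\|_\ell\le C\ell$ for $\ell\ge1$, and $\mathbb P(|f-\mathbb Ef|>t)\le Ce^{-ct}$ (Gromov and Milman 1983).
- **(F2)** Let $Y_t=stW+\Gamma_t$, with $W\in L^2$ independent of the Brownian motion $\Gamma$. Then $Y_t-s\int_0^t\mathbb E[W\mid Y_r]\,dr$ is a Brownian motion in the filtration of $Y$ (Fujisaki, Kallianpur, and Kunita 1972). Here $Y_r$ is a sufficient statistic for $W$ given the path up to time $r$.
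- **(F3)** If $\Gamma$ is a Brownian motion in a filtration and $u$ is progressively measurable, then $\mathrm{KL}\big(\mathrm{Law}(\Gamma_1+\int_0^1u_t\,dt)\,\|\,\gamma\big)\le\frac12\mathbb E\int_0^1|u_t|^2dt$ (Lehec 2013).
- **(F4)** Let $M_i$ be finitely many independent positive semidefinite $d\times d$ matrices of operator norm at most $R$. If $\tau\ge6\|\sum\mathbb EM_i\|_{\rm op}$, then $\mathbb P(\|\sum M_i\|_{\rm op}\ge\tau)\le d\,2^{-\tau/R}$ (Tropp 2012).

### A.1 A Polynomial Denoiser with Small Unbiased Estimates

For $p\in\mathcal P_d$, the vector $W=(X_1-X_2)/\sqrt2$ is symmetric. By tensorization, it satisfies the Poincaré inequality with constant 1. Let $W_1,W_2,\dots$ be independent copies, and let $S_l$ denote a sum of $l$ further independent copies.

A *monomial of order $n$* is a vector-valued function of $y,w_1,w_2,\dots$ of the form
$$
w_{i_0}\prod_{r=1}^{n_1}\langle w_{i_r},w_{i'_r}\rangle\prod_{r=1}^{n_2}\langle w_{i''_r},y\rangle,\qquad 2n_1+n_2=n,
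$$
where indices may repeat. A polynomial $q(y)$ is *estimable of order $n$* if it is a finite linear combination of expectations of such monomials at $w_i=W_i$. The monomials and coefficients must not depend on $p$ or $d$.

Such a polynomial has degree at most $n$. It vanishes when $n$ is even, because its monomials have odd degree $n+1$ in the $w_i$.

**Lemma A.1.** *Let $K\ge1$. There are estimable polynomials $q_n$ of order $n$, for $0\le n<K$, with the following property. For $0<s\le10$, let $Y=sW+G$ with $G\sim\gamma$ independent, and define*
$$
\hat m_s(y)=\sum_{n<K}s^n\sum_{l<K}(-1)^l\binom K{l+1}\,\mathbb E\,q_n(y+sS_l). \tag{3}
$$
*Then $\mathbb E\big|\mathbb E[W\mid Y]-\hat m_s(Y)\big|^2\le C_Ks^{2K}d$.*

*Proof.* **Step 1: Appell polynomials.** Let $P_sq(y)=\mathbb Eq(y+sW)$. The operator $I-P_s$ lowers degrees, so $(I-P_s)^K=0$ on polynomials of degree less than $K$. On that space,
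$$
P_s^{-1}=\sum_{l<K}(-1)^l\binom K{l+1}P_s^l. \tag{4}
$$
Thus (3) says that $\hat m_s=P_s^{-1}\sum_ns^nq_n$.

For $r<K$, define the Appell tensor $A_r(w)=P_1^{-1}(w^{\otimes r})$. Let $T$ be a symmetric $r$-tensor. Since $P_1$ commutes with derivatives, $\mathbb E\nabla^l\langle T,A_r\rangle(W)$ equals $r!\,T$ for $l=r$ and vanishes otherwise.

If $\mathbb E\nabla^lh(W)=0$ for all $l<r$, then $r$ applications of the Poincaré inequality give $\mathbb Eh(W)^2\le\mathbb E|\nabla^rh(W)|^2$. It follows that
$$
\mathbb E\langle T,A_r(W)/r!\rangle^2\le|T|^2, \tag{5}
$$
and that, for smooth $h$ with bounded derivatives,
$$
\mathbb E\Big(h(W)-\sum_{r<K}\big\langle\mathbb E\nabla^rh(W),A_r(W)/r!\big\rangle\Big)^2\le\mathbb E|\nabla^Kh(W)|^2. \tag{6}
$$

**Step 2: definition of $q_n$.** Set
$$
U_rq(w,g)=\langle\nabla^rq(g),A_r(w)\rangle/r!,\qquad U_r^*Q=\delta^r\,\mathbb E[Q(W,\cdot)A_r(W)]/r!,
$$
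where $\delta$ is the adjoint of $\nabla$ in $L^2(\gamma)$. These operators are adjoint to each other between $L^2(G)$ and $L^2(W,G)$. They act coordinatewise on vectors, and $U_0^*U_0=I$.

By (5) and the Hermite expansion, $U_r$ has norm at most $D^{r/2}$ on polynomials of degree at most $D$. The operator $U_r^*$ raises the degree in $g$ by at most $r$. By duality, it has norm at most $(D+r)^{r/2}$ on polynomials of degree at most $D$ in $g$.

With $\iota(w,g)=w$, define the $q_n$ recursively by
$$
\sum_{r+r'+n'=n}U_r^*U_{r'}q_{n'}=U_n^*\iota,\qquad 0\le n<K. \tag{7}
$$

We check estimability. By (4), $A_r(w)$ is a fixed linear combination of the tensors $\mathbb E(w+S_l)^{\otimes r}$. Write $\partial_z$ for a directional derivative, and put $\delta_z=\langle z,\cdot\rangle-\partial_z$. Then $U_r^*U_{r'}q$ is a fixed combination of terms $\mathbb E[\delta_z^r\partial_{z'}^{r'}q]$, and $U_n^*\iota$ is a fixed combination of terms $\mathbb E[W\,\delta_z^n1]$. In these terms, each of $z$ and $z'$ is $W$ plus a sum of fresh copies. Both $\partial_z$ and $\delta_z$ turn a monomial into a signed sum of monomials of order one higher.

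By induction, $q_n$ is estimable of order $n$. Each coordinate of $\iota$ has $L^2$ norm at most 1, so each coordinate of $q_n$ has $L^2(\gamma)$ norm at most $C_K$.

**Step 3: the residual.** For fixed $g$, the substitution $q\mapsto q(g+s\,\cdot)$ intertwines $P_s$ with $P_1$. Taylor's formula therefore gives
$$
\hat m_s(sw+g)=\sum_{r,n<K}s^{r+n}U_rq_n(w,g).
$$
Let $R(w,g)$ be one coordinate of $w-\hat m_s(sw+g)$. Then $\|R\|_2\le C_K$, and $R$ has degree less than $K$ in $g$. The function $J=\sum_{r<K}s^rU_r^*R$ is a polynomial in $s$, and by (7) its coefficients of order less than $K$ vanish. Hence $\|J\|_2\le C_Ks^K$.

**Step 4: testing against functions of $Y$.** Let $f\in C_c^\infty$. Expand $R=\sum_{|\beta|<K}R_\beta(w)H_\beta(g)$ in orthonormal Hermite polynomials, and put $h_\beta(w)=\mathbb E[H_\beta(G)f(sw+G)]$. Then
$$
\mathbb E[Rf(Y)]=\sum_{|\beta|<K}\mathbb E[R_\beta(W)h_\beta(W)].
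$$
Gaussian integration by parts gives $\partial_ih_\beta=s\sqrt{\beta_i+1}\,h_{\beta+1_i}$. With Parseval's identity, this yields
$$
\sum_{|\beta|<K}\mathbb E|\nabla^Kh_\beta(W)|^2\le(2K)^Ks^{2K}\,\mathbb Ef(Y)^2 .
$$
Replace each $h_\beta$ by its expansion in (6). By Cauchy–Schwarz, this changes $\mathbb E[Rf(Y)]$ by at most $C_Ks^K\|f(Y)\|_2$.

Let $\bar f(g)=\mathbb Ef(sW+g)$. Since $\mathbb E\nabla^rh_\beta(W)=s^r\mathbb E[H_\beta(G)\nabla^r\bar f(G)]$, the expression after the replacement is
$$
\sum_{r<K}s^r\,\mathbb E[R\,U_r\bar f]=\mathbb E[J(G)\bar f(G)].
$$
By Jensen's inequality, its absolute value is at most $\|J\|_2\|f(Y)\|_2$. Thus $|\mathbb E[Rf(Y)]|\le C_Ks^K\|f(Y)\|_2$ on a dense set of $f$, so $\|\mathbb E[R\mid Y]\|_2\le C_Ks^K$. Summing over coordinates completes the proof. ∎

For $K=1$ we have $\hat m_s=0$, so $\mathbb E|\mathbb E[W\mid Y]|^2\le Cs^2d$. Consequently, for every $K$,
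$$
\mathbb E|\hat m_s(Y)|^2\le C_Ks^2d. \tag{8}
$$

### A.2 A Gaussian Sample from Unbiased Estimates

**Lemma A.2.** *Let $V_1,V_2,\dots$ be i.i.d. and square integrable, with mean $v$. Let $\lambda>0$, $\theta\in(0,1)$, and let $n\sim\mathrm{Poisson}(\lambda)$ be independent. Define $N$ by (2) if $\|D_n\|_{\rm op}\le1/2$, and set $N=0$ otherwise. Then*
$$
\mathrm{TV}\big(\mathrm{Law}(N),N(v,I)\big)\le\lambda e^{-1/(2\theta^2)}+\big(1+\lambda+2\|V_1\|_2\big)\,\mathbb P\big(\|D_{n+1}\|_{\rm op}>\tfrac12\big)^{1/2}.
$$

*Proof.* The events $\Omega_m=\{\|D_m\|_{\rm op}\le1/2\}$ decrease with $m$. On $\Omega_m$, let $\nu_m$ be the density of (2) given $V_1,\dots,V_m$ and $n=m$. It has $N(0,I/2)$ as a convolution factor, so $\|\partial_u\nu_m\|_1\le2|u|$ for every vector $u$.

On $\Omega_{m+1}$, both $\nu_m$ and $\nu_{m+1}$ arise by adding an independent multiple of $V_{m+1}/(\theta\lambda)$ to
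$$
\sum_{i\le m}\frac{\xi_iV_i}{\theta\lambda}+(I-D_{m+1})^{1/2}G .
$$
The multiplier is standard normal for $\nu_m$, and it is $\xi_{m+1}$ for $\nu_{m+1}$. The density of $\xi_{m+1}$ differs from $\varphi-\theta\varphi'$ in $L^1$ by $2\theta\varphi(1/\theta)\le\eta:=e^{-1/(2\theta^2)}$. Integrating by parts in the multiplier gives
$$
\big\|\nu_{m+1}-\nu_m+\lambda^{-1}\partial_{V_{m+1}}\nu_m\big\|_1\le\eta .
$$

The correction is linear in $V_{m+1}$, which is independent of $\nu_m$ and $\Omega_m$. Hence $\mu_m=\mathbb E[\mathbf 1_{\Omega_m}\nu_m]$ satisfies
$$
\mu_{m+1}=\mu_m-\lambda^{-1}\partial_v\mu_m+r_m,\qquad
\|r_m\|_1\le\eta+\mathbb E\big[(1+2|V_{m+1}|/\lambda)\mathbf 1_{\Omega_{m+1}^c}\big].
$$
Let $\mu(t)$ be the average of $\mu_m$ over $m\sim\mathrm{Poisson}(\lambda t)$, and define $r(t)$ likewise. Then $\mu(0)=\gamma$ and $\mu'(t)=-\partial_v\mu(t)+\lambda r(t)$. The translated density $\mu(t)(\cdot+tv)$ therefore has a time derivative of $L^1$ norm $\lambda\|r(t)\|_1$.

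For $t\le1$, Cauchy–Schwarz and the monotonicity of $\Omega_m$ bound this norm by
$$
\lambda\eta+(\lambda+2\|V_1\|_2)\,\mathbb P(\Omega_{n+1}^c)^{1/2}.
$$
Integrating over $t\in[0,1]$ gives the same bound for $\|\mu(1)-N(v,I)\|_1$. Finally, the law of $N$ is $\mu(1)$ plus an atom of mass $\mathbb P(\Omega_n^c)\le\mathbb P(\Omega_{n+1}^c)^{1/2}$. ∎

### A.3 Proof of Theorem 1(a)

In this subsection, constants depend only on $j$. Recall that $s=10a$ and $K=2j-1$.

**Step 1: the ideal source.** By (F2), $Y_1-v$ is the endpoint of a Brownian motion plus the integral of the adapted drift
$$
s\big(\mathbb E[W\mid Y_t]-\hat m_{s\sqrt t}(Y_t/\sqrt t)\big).
$$
Since $Y_t/\sqrt t=s\sqrt t\,W+\Gamma_t/\sqrt t$, Lemma A.1 applies at each time. With (F3) and (8), it gives
$$
\mathrm{KL}\big(\mathrm{Law}(Y_1-v)\,\|\,\gamma\big)\le Cs^{4j}d,\qquad\mathbb E|v|^2\le Cs^4d. \tag{9}
$$
Moreover,
$$
\mathbb E\langle X-\mathbb EX,Y_1\rangle=\frac{s\operatorname{tr}\operatorname{Cov}(p)}{\sqrt2}\ge\frac{sd}{3\sqrt2}. \tag{10}
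$$

For $j=1$ we have $v=0$, so (9) and (10) prove the claim with $B=2$. For $j\ge2$, the same two-sample rule proves the claim whenever $a$ exceeds a fixed constant $a_j>0$, after enlarging $C_j$. We may therefore assume that $a$ is small. Then $d\ge a^{-2}$ is large.

**Step 2: the size of the estimates.** To form $V$, draw $t$ uniformly from $(0,1)$. Expand $s\,\hat m_{s\sqrt t}(Y_t/\sqrt t)$ by (3) into monomials, keeping only the odd orders, which are at most $2j-3$. Drop the expectations, and evaluate the monomials on fresh copies of $W$ built from the batch. Given $\mathcal Y=(X_1,X_2,\Gamma)$, the resulting estimates are i.i.d. with mean $v$.

Put $\rho=(s^2d)^{j-1}$ and $h_t=1+|Y_t|/\sqrt{td}$. Given $\mathcal Y$ and $t$, (F1) yields, for every unit vector $u$ and $\ell\ge2$,
$$
\|\langle W_i,u\rangle\|_\ell\le C\ell,\qquad
\|\langle W_i,W_{i'}\rangle\|_\ell\le C\ell^2d,\qquad
\|\langle W_i,Y_t/\sqrt t+s\sqrt t\,S_l\rangle\|_\ell\le C\ell^2\sqrt d\,h_t .
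$$
A monomial of order $r$ enters $V$ with a coefficient of size at most $Cs^{r+1}$. Since $s\sqrt d\ge1$ and $r\le2j-3$, we have $s^{r+1}d^{r/2}\le\rho/\sqrt d$. Hölder's inequality then gives, still conditionally,
$$
\|\langle V,u\rangle\|_\ell\le(C\ell h_t)^C\rho/\sqrt d .
$$
Also $\|h_t\|_\ell\le C\ell$, uniformly in $t$. By Minkowski's inequality, unconditionally,
$$
\big\||V|\big\|_\ell\le(C\ell)^C\rho,\qquad
\Big\|\,\|\mathbb E[VV^\top\mid\mathcal Y]\|_{\rm op}\Big\|_\ell\le(C\ell)^C\rho^2/d .
$$

Take $\ell=L:=\log^2d$. By Markov's inequality there is $\Lambda=L^C$ such that each of the bounds
$$
|V|^2\le\Lambda\rho^2,\qquad\|\mathbb E[VV^\top\mid\mathcal Y]\|_{\rm op}\le\Lambda\rho^2/d
$$
fails with probability at most $e^{-L}$.

**Step 3: the parameters.** Set
$$
\theta=L^{-1/2},\qquad\lambda=100L\Lambda\max\{\rho,\rho^2/d\}.
$$
The rule uses at most $C\lambda\le C(\log d)^CB_{j-1}$ data points, as required. Also $\mathbb P(n>2\lambda)\le e^{-\lambda/3}\le e^{-L}$.

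Apply (F4), conditionally on $\mathcal Y$, to the matrices $V_iV_i^\top\mathbf 1\{|V_i|^2\le\Lambda\rho^2\}$ for $i\le3\lambda$. The threshold $\tau=(\theta\lambda)^2/2$ satisfies $\tau\ge18\lambda\Lambda\rho^2/d$ and $\tau\ge2L\Lambda\rho^2$. Therefore
$$
\mathbb P\big(\|D_{n+1}\|_{\rm op}>\tfrac12\big)\le(3\lambda+d+2)e^{-L}.
$$

Now apply Lemma A.2 conditionally on $\mathcal Y$, and average using Cauchy–Schwarz. We obtain a coupling of $N$ with $N^*=v+G'$, where $G'\sim\gamma$ is independent of $\mathcal Y$, such that
$$
\epsilon:=\mathbb P(N\ne N^*)\le d^Ce^{-L/2}.
$$
This is smaller than any fixed power of $1/d$ for large $d$.

**Step 4: the gain.** Let $Z=(Y_1-N)/\sqrt2$ and $Z^*=(Y_1-N^*)/\sqrt2$, so that $e=(Z+G'')/\sqrt2$. Since $|N|\le\sum_{i\le2\lambda}|\xi_i|+|G|$, the fourth moments of $Z$, $Z^*$, and $X-\mathbb EX$ are at most $d^C$. By (9), (10), and Hölder's inequality,
$$
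\mathcal G\ge\frac{sd}{6\sqrt2}-Cs^2d-d^C\sqrt\epsilon\ge\frac{sd}{10}=ad
$$
when $a_j$ is small enough.

**Step 5: the mismatch.** By (9) and data processing, $\mathrm{KL}(\mathrm{Law}(Z^*)\|\gamma)\le Cs^{4j}d$. Let $\mu$ be the common law of $Z$ and $Z^*$ given $Z=Z^*$.

For a mixture, the average divergence of the components exceeds the divergence of the mixture by the mutual information between the label and the sample. Hence
$$
(1-\epsilon)\,\mathrm{KL}(\mu\|\gamma)\le Cs^{4j}d+\mathsf H(\epsilon),
$$
where $\mathsf H$ is the binary entropy.

The kernel $z\mapsto(z+G'')/\sqrt2$ preserves $\gamma$, and it sends a point $z$ to a law of divergence at most $|z|^2+d$. Convexity and data processing give
$$
\mathrm{KL}(\alpha\|\gamma)\le Cs^{4j}d+\mathsf H(\epsilon)+\mathbb E\big[(|Z|^2+d)\mathbf 1_{Z\ne Z^*}\big].
$$
For large $d$, the last two terms total at most $d^{-2j}\le a^{4j}d$. ∎

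### A.4 Proof of Theorems 1(b) and 4(a)

Here $C$ and $c$ are universal constants, $d$ is large, and $k$ is an even integer with $2\le k\le\log d$.

**The hard family.** Let $T\in(\mathbb R^d)^{\otimes k}$ have i.i.d. standard normal entries. Let $\|T\|$ be the supremum of $|\langle T,u_1\otimes\dots\otimes u_k\rangle|$ over unit vectors. Restricting each $u_i$ to a $1/(2k)$-net of size $(5k)^d$ loses at most a factor of 2, so $\mathbb E\|T\|\le Ck\sqrt d$. By Gaussian concentration, $\mathbb E\|T\|^2\le Ck^2d$, and the convex set
$$
\mathcal T=\{\|T\|\le Ck\sqrt d\}
$$
has probability at least $1-e^{-d}$.

The odd map $\zeta(x)=x/\sqrt{d+|x|^2}$ takes values in the unit ball. Its first and second derivatives have operator norms at most $d^{-1/2}$ and $C/d$. Define
$$
H_T(x)=\langle T,\zeta(x)^{\otimes k}\rangle,\qquad p_T(x)\propto\exp\big(-|x|^2+\kappa H_T(x)\big),\qquad\kappa=c\sqrt d/k^3 .
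$$
For $T\in\mathcal T$ we have $|\nabla H_T|\le Ck^2$ and $\|\nabla^2H_T\|_{\rm op}\le Ck^3/\sqrt d$. Thus $p_T\in\mathcal Q_d$ if $c$ is small.

Under $p_T$, the vector $\zeta(X)$ is centered. Put $\sigma=(Ck/\sqrt d)^k$. By (F1), for $T\in\mathcal T$ and $|u|\le1$,
$$
M_T(u):=\mathbb E_{p_T}\langle\zeta(X),u\rangle^k\le\sigma,\qquad\mathbb E_{p_T}\langle\zeta(X),u\rangle^{2k}\le\sigma^2. \tag{11}
$$

**An identity.** Draw $T$, and then draw the batch from $p_T$. Let $u$ be a vector in the unit ball, produced from the batch by a kernel that does not depend on $T$. Put $h=\langle T,u^{\otimes k}\rangle$.

The score $\nabla_T\log p_T(x)=\kappa\big(\zeta(x)^{\otimes k}-\mathbb E_{p_T}\zeta^{\otimes k}\big)$ is bounded. Hold the batch and $u$ fixed in the joint density, and integrate by parts in $T$ along the direction $u^{\otimes k}$. For bounded $\psi$ with a bounded continuous derivative, this gives
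$$
\mathbb E[h\psi(h)]=\mathbb E\big[|u|^{2k}\psi'(h)\big]+\kappa\sum_{i=1}^B\mathbb E\Big[\psi(h)\big(\langle\zeta(X_i),u\rangle^k-M_T(u)\big)\Big]. \tag{12}
$$

**Lemma A.3.** *Let $a\in[d^{-1/2},1]$ and $w\le a/20$. If a rule has $\mathcal G\ge ad$ and $W_2(\alpha,\gamma)\le w\sqrt d$ throughout $\mathcal Q_d$, then*
$$
(a/10)^k\le Ck^5w+C\sigma\min\{B,\sqrt{Bd}\}+CBe^{-d/3}. \tag{13}
$$

*Proof.* Use (12) with $\psi=1$ and $u=\zeta(e+G)$, where $G\sim\gamma$ is independent.

**Step 1: the left side is small.** Here $h=H_T(e+G)$. If $e$ is replaced by an independent Gaussian vector, the expectation becomes zero, because $T$ is centered. Given $T\in\mathcal T$, this replacement changes the expectation by at most $Ck^2w\sqrt d$. For other $T$, it changes it by at most $2\|T\|$. Therefore
$$
\mathbb Eh/\kappa\le Ck^5w+Ck^4e^{-d/2}.
$$

In Steps 2 and 3, condition on $T\in\mathcal T$ and write $\Delta_i=\mathbb E[\langle\zeta(X_i),u\rangle^k-M_T(u)]$.

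**Step 2: the paired sample contributes a large term.** Couple $e$ with $G'\sim\gamma$ so that $\mathbb E|e-G'|^2\le w^2d$, keeping $G$ independent of the batch, $e$, and $G'$. Then $\mathbb E\langle X_1,G'+G\rangle\ge(a-w)d$.

Outside an event of probability $Ce^{-c\sqrt d}$, both $X_1$ and $G'+G$ have norm at most $2\sqrt d$. In that case,
$$
|\langle\zeta(X_1),\zeta(G'+G)\rangle|\ge\frac{|\langle X_1,G'+G\rangle|}{5d}.
$$
Also $\mathbb E|u-\zeta(G'+G)|\le w$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$
\mathbb E|\langle\zeta(X_1),u\rangle|\ge\frac{a-w}5-w-Ce^{-c\sqrt d}\ge\frac a{10}.
$$
Jensen's inequality and (11) give $\Delta_1\ge(a/10)^k-\sigma$.

**Step 3: the other samples cannot cancel it.** Since $k$ is even, $Q_i=\langle\zeta(X_i),u\rangle^k$ is nonnegative. Thus $\Delta_i\ge-\sigma$.

For a second bound, let $\mathbb E'$ denote expectation under the product of the laws of $X_i$ and $u$. For $t>0$, nonnegativity and (11) give
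$$
\log\mathbb E'e^{-tQ_i}\le-t\,\mathbb E'Q_i+t^2\sigma^2/2 .
$$
The Donsker–Varadhan inequality then gives $\Delta_i\ge-I(X_i;u)/t-t\sigma^2/2$, where $I$ is mutual information. Optimizing over $t$ yields $\Delta_i\ge-\sigma\sqrt{2I(X_i;u)}$.

The $X_i$ are independent, so
$$
\sum_iI(X_i;u)\le I(X_1,\dots,X_B;u)\le I(e;e+G)\le\tfrac12\mathbb E|e|^2\le2d .
$$
Together, the two bounds give $\sum_{i\ge2}\Delta_i\ge-2\sigma\min\{B,\sqrt{Bd}\}$.

**Step 4: assembling the bounds.** The event $T\notin\mathcal T$ contributes at least $-Be^{-d}$ to the sum in (12), and $\mathbb P(\mathcal T)\ge1/2$. Substituting Steps 1–3 into (12) gives (13). ∎

*Proof of Theorem 1(b).* Since $B_j\le d^{2j}$, choosing $c_j$ small makes the hypothesis vacuous unless $d$ is large. Take $k=2j$ and $w=\sup_{\mathcal Q_d}W_2(\alpha,\gamma)/\sqrt d$. If $w>a/20$, the claim holds because $a\le1$.

Otherwise, Lemma A.3 applies. The hypothesis $B\le c_jB_j$ gives $\min\{B,\sqrt{Bd}\}\le\sqrt{c_j}\,(a^2d)^j$. The middle term of (13) is then at most $C(Ck)^k\sqrt{c_j}\,a^k$. For small $c_j$ and large $d$, the last two terms of (13) total at most $\frac12(a/10)^k$. Hence $w\ge c\,k^{-5}(a/10)^{2j}$. Squaring, and decreasing $c_j$ if needed, completes the proof. ∎

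*Proof of Theorem 4(a).* Take $w=d^{-1/4}$, and let $k$ be the largest even integer with $(a/10)^k\ge d^{-1/8}$. Then $k\sim\log d/(8\log(10/a))$. For large $d$, (13) gives
$$
\tfrac12d^{-1/8}\le CB\big((Ck/\sqrt d)^k+e^{-d/3}\big).
$$
It follows that $B\ge d^{k/4}$. ∎

### A.5 Proof of Theorem 4(b)

Use the family of Appendix A.4 with a fixed even $k>4b+2$. Constants now depend on $b$. For $f\in\mathcal H$, let $u=u_f(e)$ be the unit vector in the direction of $e+f(e)$, or a fixed unit vector if $e+f(e)=0$. Put $\delta=d^{-1/(8k)}$ and
$$
\Phi_f(T)=\mathbb P\big(|\langle\zeta(X_1),u\rangle|>\delta\ \big|\ T\big).
$$

**Step 1: each field fails on average over $T$.** Apply (12) with $\psi(y)=(1+y^2/\sqrt d)^{-1}$. Then $|y\psi(y)|\le d^{1/4}$ and $|\psi'|\le1$. Discarding the nonnegative terms $\psi(h)\langle\zeta(X_i),u\rangle^k$ for $i\ge2$ gives
$$
\mathbb E\big[\psi(h)\langle\zeta(X_1),u\rangle^k\big]\le\frac{d^{1/4}+1}\kappa+B(\sigma+e^{-d})\le Cd^{-1/4}.
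$$

If $e$ is replaced by a Gaussian vector independent of $T$, then $h$ becomes standard normal. Since $0\le1-\psi(y)\le\min\{1,y^2/\sqrt d\}$, the total variation hypothesis gives
$$
\mathbb E[1-\psi(h)]\le\varepsilon+e^{-d}+d^{-1/2}.
$$
The indicator of the event defining $\Phi_f$ is at most $1-\psi(h)+\delta^{-k}\psi(h)\langle\zeta(X_1),u\rangle^k$. Therefore $\mathbb E\Phi_f(T)\le\varepsilon+o(1)$, uniformly in $f$.

**Step 2: a single $T$ defeats all fields.** Let $T\in\mathcal T$, and let $S$ be a $k$-tensor with $|S|=1$. For independent $X,X'\sim p_T$, (11) gives
$$
\mathbb E\langle S,\zeta(X)^{\otimes k}\rangle^2\le\big|\mathbb E\,\zeta(X)^{\otimes2k}\big|=\big(\mathbb E\langle\zeta(X),\zeta(X')\rangle^{2k}\big)^{1/2}\le\sigma .
$$
The score of the batch in direction $S$ thus has variance at most $\kappa^2B\sigma$. By Cauchy–Schwarz, $\Phi_f$ is Lipschitz on the convex set $\mathcal T$, with constant
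$$
L_0=\kappa\sqrt{B\sigma}\le Cd^{(1+b)/2-k/4}.
$$

Extend $\Phi_f$ from $\mathcal T$ to an $L_0$-Lipschitz function with values in $[0,1]$. This changes its mean by at most $e^{-d}$. By Gaussian concentration and a union bound, with probability at least $1/2$ no extension exceeds its mean by more than
$$
L_0\sqrt{2\log(2|\mathcal H|)}\le Cd^{\,b+1/2-k/4}=o(1).
$$
Hence some $T\in\mathcal T$ satisfies $\Phi_f(T)\le\varepsilon+o(1)$ for all $f\in\mathcal H$.

**Step 3: the loss.** Take $p=p_T$ for this $T$. Since $e+f(e)$ is a multiple of $u$,
$$
|e+f(e)-X|^2\ge|X|^2-\langle X,u\rangle^2 .
$$
Outside the event defining $\Phi_f$, we have $\langle X,u\rangle^2\le\delta^2(d+|X|^2)$. On that event, we use $\langle X,u\rangle^2\le|X|^2$. The Poincaré inequality gives $\operatorname{Var}(|X|^2)\le4d$, so
$$
\mathbb E\langle X,u\rangle^2\le2\delta^2d+\Phi_f(T)\,\mathbb E|X|^2+2\sqrt d .
$$
The claim follows from $\mathbb E|X|^2=\operatorname{tr}\operatorname{Cov}(p)\ge d/3$. ∎

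### A.6 Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* We first show that $\mathrm{Law}(e\mid X)\le B\gamma$ almost surely. For a rule that selects among $B$ Gaussian draws, this is a union bound.

Suppose instead that $\alpha=\gamma$ throughout $\mathcal P_d$. Fix a Borel set $A$. Let $Q(x_1,\dots,x_B)$ be the probability that $e\in A$, averaged over all orderings of the input, minus $\gamma(A)$.

Let $p_0=N(0,I/2)$. If $h$ has mean zero under $p_0$ and $|h|\le1/10$, then $(1+h)p_0\in\mathcal P_d$. Indeed, comparison with $p_0$ bounds its Poincaré constant by $11/18$ and its coordinate variances below by $9/20$. For every bounded centered $h$, the polynomial
$$
t\mapsto\int Q\,\prod_i(1+th(x_i))\,dp_0^{\otimes B}
$$
therefore vanishes near zero, and hence everywhere. By homogeneity and continuity, $\int Qf^{\otimes B}dp_0^{\otimes B}=0$ for all bounded $f$. Since $Q$ is symmetric, polarization gives $Q=0$ almost everywhere.

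A fraction $1/B$ of the orderings leave $x_1$ first. Keep only those, and integrate the other inputs against $p$. This gives $\mathbb P(e\in A\mid X)\le B\gamma(A)$ almost surely. Letting $A$ range over a countable generating algebra proves the domination.

For every unit vector $u$ and $t>0$, Jensen's inequality now gives $t\langle u,\mathbb E[e\mid X]\rangle\le\log B+t^2/2$. Hence $|\mathbb E[e\mid X]|\le\sqrt{2\log B}$. Since $\mathbb E|X-\mathbb EX|\le\sqrt d$, the proposition follows. ∎

*Proof of Corollary 3.* The exponential bound is Proposition 2. For the table, set $a=d^{g-1}$. If $g<3/4$, then $a^4d\to0$, and Theorem 1(a) applies with $j=1$.

If $1-\frac1{4j}\le g<1-\frac1{4j+4}$, then $a^{4j}d\ge1$ and $a^{4j+4}d\to0$. Theorem 1(a) at order $j+1$ shows that $B_j$ times a polylogarithmic factor suffices. Theorem 1(b) at order $j$ shows that $c_jB_j$ does not.

Finally, $B_1=d^{2g-1}$. For $j\ge2$ we have $j(2g-1)>1$ in this range, so $B_j=d^{2j(2g-1)-1}$. ∎
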